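# How much selection volatility does weighted envelope estimation remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted envelope estimators were introduced to reduce the volatility caused by choosing the envelope dimension from the data. They agree with the selected estimator to first order, so existing theory cannot say whether they succeed. We measure volatility by the mean squared distance to the estimator that knows the dimension, and find the limiting ratio of the two volatilities. For normal data and full Grassmannian optimization, the weights of Eck (2020) give the ratio $\pi/4$. Every other kernel of the criterion differences does worse, and the conventional BIC weights give the ratio 1. In the model-free setting, for both the full Grassmannian and the 1D algorithm, the ratio depends on the problem through a single number. The nonparametric bootstrap overstates the volatility by a diverging factor, yet estimates the ratio consistently. Finally, in the normal model we consider all estimators whose local worst-case risk is no larger than that of selection. Their smallest possible ratio is $1/e$, and a weighted envelope estimator attains it.

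**Keywords**: envelope methodology; model averaging; model selection; moderate deviations; nonparametric bootstrap

## 1 Introduction

Consider independent and identically distributed observations $\mathbf X_1,\ldots,\mathbf X_n$, an estimator $\tilde\theta$ of $\theta\in\mathbb R^p$, and an estimator $\hat M$ of a matrix $M>0$, usually the asymptotic variance of $\tilde\theta$. For each dimension $k$, envelope methodology projects $\tilde\theta$ onto an estimated $k$-dimensional subspace to obtain $\hat\theta_k$ (Cook et al., 2010; Cook and Zhang, 2015). One would like to use the oracle $\hat\theta_u$, where $u$ is the true envelope dimension. Zhang and Mai (2018) gave information criteria whose minimizer $\hat u$ is consistent for $u$. Eck (2020), extending Eck and Cook (2017), averaged the $\hat\theta_k$ with weights built from those criteria.

The selected and weighted estimators have the same limit distribution as the oracle. The theory in these papers therefore does not separate them, although weighting has a small and persistent advantage in Eck's simulations. The weights are also unusual: they have the form $\exp(-\mathrm{BIC})$, whereas the convention is $\exp(-\mathrm{BIC}/2)$ (Buckland et al., 1997).

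In this paper we ask what fraction of the volatility due to selection is removed by weighting, and what fraction could be removed. For an estimator $\hat\theta$ put
$$
\mathcal V_n(\hat\theta)=n\mathbb E(\hat\theta-\hat\theta_u)(\hat\theta-\hat\theta_u)^T,\qquad
\mathcal C_n(\hat\theta)=n\mathbb E(\hat\theta-\hat\theta_u)(\hat\theta_u-\theta)^T. \tag{1}
$$
We call $\mathcal V_n$ the *volatility*. The scaled mean squared error matrix of $\hat\theta$ exceeds that of the oracle by $\mathcal V_n+\mathcal C_n+\mathcal C_n^T$. Theorems 1 and 2 find the exact effect of weighting on these terms and identify the best weights for a given criterion. Theorem 3 is a sharp bound over all estimators, and Theorem 4 treats the bootstrap.

Earlier comparisons of averaging with selection concern leading-order risks in regressions with many coefficients (Peng and Yang, 2022; Xu and Zhang, 2022). Here the difference is invisible at that order and comes from samples of polynomially small probability. The trade-off between risk at a point and worst-case risk goes back to Bickel (1983) and Brown and Low (1996), and our lower bound uses a two-point argument of the kind introduced by the latter. In the related sparse means problem, hard thresholding is minimax to second order (Guo et al., 2022). Theorem 3 compares worst-case risks up to an additive $o(1)$, a scale on which selection is no longer optimal. The integral that produces $\pi/4$ also occurs in communication theory, in the ratio of minimum mean squared error to error probability at high signal-to-noise ratio (Alvarado et al., 2014). We know of no earlier use of it in model averaging.

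## 2 Envelope properties

The envelope is the smallest reducing subspace of $M$ that contains $\theta$. It is spanned by the nonzero projections of $\theta$ onto the eigenspaces of $M$. Put $d=p-u$ and choose orthonormal coordinates in which
$$
M=\operatorname{diag}(\Omega,\Lambda),\qquad \Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_d),\qquad \theta=(\eta,0).
$$
We identify $\mathbb R^d$, with basis $e_1,\ldots,e_d$, with the last $d$ coordinates. The quantities $p$, $\theta$ and $M$ are fixed, and we assume the following throughout.

**(C1)** $u<p$, and $\Omega$ and $\Lambda$ have no common eigenvalue.

The $\lambda_j$ may be repeated. Write $\Delta=(\tilde\theta-\theta,\hat M-M)$ and $\delta=\|\Delta\|$. Let $z$ be the last $d$ coordinates of $\tilde\theta$. Let $m_j\in\mathbb R^u$ be the $j$th column of the upper right block of $\hat M$, and let $Z$ be the lower right block of $\hat M-M$. Define
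$$
r_j=z_j-\eta^T(\Omega-\lambda_jI)^{-1}m_j,\qquad q_j=\eta^T\Omega(\Omega-\lambda_jI)^{-2}\eta .
$$
Each algorithm will supply constants $b_j$ and $h_j>0$ that depend on $j$ only through $\lambda_j$. Given these, set
$$
y_j=b_jr_j/h_j,\qquad H=\operatorname{diag}(h_j),\qquad \zeta=\tilde\theta-\theta-Hy .
$$

Form $W$ from $\Lambda^{-1}Z$ by keeping only the diagonal blocks that belong to the eigenspaces of $\Lambda$, and then taking the traceless part of each block. Put $\xi=(y,W)$. Both $\xi$ and $\zeta$ are linear functions of $\Delta$. If the $\lambda_j$ are distinct, then $W$ is absent.

Let $\mathcal P_l$ be the set of rank $l$ orthogonal projections on $\mathbb R^d$ that commute with $\Lambda$, and define
$$
Q_P(\xi)=\|Py\|^2-\|(I-P)WP\|_F^2,\qquad T_l(\xi)=\max_{P\in\mathcal P_l}Q_P(\xi). \tag{2}
$$
For distinct $\lambda_j$, $T_l$ is the sum of the $l$ largest $y_j^2$.

## 3 Weighted envelope methodology

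Each algorithm returns projections $\hat\theta_k$ of $\tilde\theta$ and measures of fit $J_k$, with $\hat\theta_0=0$ and $J_0=0$. The criterion of Zhang and Mai, multiplied by $n$, is
$$
\mathcal I_k=nJ_k+kL,\qquad L=C\log n,\qquad C>0,
$$
and $\hat u$ minimizes it. All results also hold when a constant is added to $L$. Minimizers are global and measurably chosen. If $\hat M$ is not positive definite, the projections and criteria may be defined arbitrarily.

**Definition 1 (Kernel weights).** A *kernel* is a nonincreasing function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ and $\kappa(x)=O(1/x)$. Its weighted envelope estimator is
$$
\hat\theta_\kappa=\sum_{k=0}^pw_k\hat\theta_k,\qquad w_k\propto\kappa\big(\mathcal I_k-\min_j\mathcal I_j\big),\qquad \sum_kw_k=1 .
$$

The kernel $e^{-\gamma x}$ gives Eck's weights when $\gamma=1$ and the conventional weights when $\gamma=1/2$. Selection corresponds to the indicator of $\{0\}$.

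### 3.1 Overfitting under quasi-likelihood optimization

Put $\hat N=\hat M+\tilde\theta\tilde\theta^T$. Full Grassmannian (FG) optimization minimizes
$$
\mathcal J(\Gamma)=\log|\Gamma^T\hat M\Gamma|+\log|\Gamma^T\hat N^{-1}\Gamma|
$$
over semi-orthogonal $p\times k$ matrices. The minimum is $J_k$, and $\hat\theta_k=\hat\Gamma\hat\Gamma^T\tilde\theta$. For this algorithm take
$$
b_j=(1+q_j)^{-1},\qquad h_j^2=\lambda_jb_j .
$$

**Lemma 1.** *The following hold uniformly as $\delta\to0$.*

(a) *For $k<u$, $J_k-J_u$ is bounded below by a positive constant.*

(b) $\hat\theta_u=\theta+\zeta+O(\delta^{3/2})$.

(c) *For $1\le l\le d$ there is $P\in\mathcal P_l$ with $Q_P(\xi)\ge T_l(\xi)-O(\delta^3)$ such that*
$$
J_u-J_{u+l}=T_l(\xi)+O(\delta^3),\qquad \hat\theta_{u+l}-\hat\theta_u=HPy+O(\delta^{3/2}).
$$

All proofs are in the Supplementary Materials below.

### 3.2 Overfitting under the 1D algorithm

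Step $i$ of the 1D algorithm (Cook and Zhang, 2016) finds a unit vector $\hat g_i$, orthogonal to $\hat g_1,\ldots,\hat g_{i-1}$, that minimizes
$$
\log(v^T\hat M_{(i)}v)+\log(v^T\hat N_{(i)}^{-1}v).
$$
The subscript $(i)$ denotes compression to the orthogonal complement of the earlier directions. If $\hat\phi_i$ is the minimum, then $J_k=\sum_{i\le k}\hat\phi_i$ and $\hat\theta_k=\sum_{i\le k}\hat g_i\hat g_i^T\tilde\theta$. Symbols without hats denote population versions. Whenever this algorithm is used, we assume the following.

**(C2)** For $i\le u$, $\phi_i<0$, the minimum is attained only at $\pm g_i$, and the Hessian on the sphere is positive definite there.

With $\alpha_i=g_i^TMg_i$, take
$$
b_j=\det(\Omega-\lambda_jI)\prod_{i=1}^u\frac{\alpha_i-\lambda_j}{(\alpha_i-\lambda_j)^2+\alpha_i^2(e^{-\phi_i}-1)},\qquad h_j^2=\lambda_j. \tag{3}
$$

**Lemma 2.** *For the 1D algorithm, Lemma 1(a) and (b) hold, and (c) holds for $l=1$. For $l\ge2$,*
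$$
J_u-J_{u+l}\le T_l(\xi)+O(\delta^3),\qquad \|\hat\theta_{u+l}-\hat\theta_u\|\le\|Hy\|+O(\delta^{3/2}).
$$

Part (b) of the two lemmas also gives the asymptotic variances of both oracle estimators in closed form.

### 3.3 Volatility of weighted envelope estimators

Call a sequence of events *negligible* if its probability is $O(n^{-a})$ for every $a$.

**(C3)** $\sqrt n\Delta=n^{-1/2}\sum_i\psi(\mathbf X_i)+\varepsilon_n$, where $\psi(\mathbf X_1)$ is centered and has all moments, and $\{\|\varepsilon_n\|>n^{-\epsilon}\}$ is negligible for some $\epsilon>0$. Also, $\mathbb E\|\tilde\theta\|^4$ grows at most polynomially in $n$.

**(C4)** The asymptotic variance $V$ of $\sqrt n\,\xi$ is nonsingular on the space of pairs $(y,W)$.

No likelihood is assumed. By Taylor's theorem, (C3) holds for smooth functions of sample means of variables with all moments, provided the function giving $\tilde\theta$ has polynomial growth.

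The number that governs the problem is
$$
\tau=\max\{T_1(x):x^TV^{-1}x=1\}>0. \tag{4}
$$
For distinct $\lambda_j$ it equals $\max_jV_{jj}$. We call the problem *orthogonal* if $\zeta$ and $\xi$ are asymptotically uncorrelated. For normal data and FG optimization, $\tau=1$ and the problem is orthogonal (Section 5.1).

Suppose that only two dimensions compete. The one that leads by a signed margin $x$ receives the weight
$$
F_\kappa(x)=\frac1{1+\kappa(x)}\quad(x\ge0),\qquad F_\kappa(x)=1-F_\kappa(-x)\quad(x<0).
$$
Define
$$
\rho_i(\kappa)=\frac1{2\tau}\int_{-\infty}^\infty F_\kappa(x)^i\,e^{-x/(2\tau)}\,dx\quad(i=1,2),\qquad v_n=\operatorname{tr}\mathcal V_n(\hat\theta_{\hat u}). \tag{5}
$$

**Theorem 1.** *Under the conditions above, the following hold for either algorithm.*

(a) *$v_n=n^{-C/(2\tau)+o(1)}$. If the $\lambda_j$ are distinct, then*
$$
v_n\sim(2\tau L/\pi)^{1/2}\,e^{-L/(2\tau)}\sum_{j:V_{jj}=\tau}h_j^2 .
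$$

(b) *If $\kappa(x)=O(e^{-\gamma x})$ with $\gamma>1/(4\tau)$, then*
$$
\mathcal V_n(\hat\theta_\kappa)=\rho_2(\kappa)\,\mathcal V_n(\hat\theta_{\hat u})+o(v_n).
$$

(c) *If moreover $\gamma>1/(2\tau)$, then*
$$
\mathcal C_n(\hat\theta_\kappa)=\rho_1(\kappa)\,\mathcal C_n(\hat\theta_{\hat u})+o(v_n).
$$
*Here $\mathcal C_n(\hat\theta_{\hat u})$ is $O(v_n)$ in general and $o(v_n)$ in an orthogonal problem.*

**Theorem 2.** *Under the same conditions, every kernel satisfies*
$$
\liminf_{n\to\infty}\frac{\operatorname{tr}\mathcal V_n(\hat\theta_\kappa)}{v_n}\ge\frac\pi4,
$$
*with equality if and only if $\kappa(x)=e^{-x/\tau}$. For $\kappa(x)=e^{-\gamma x}$ and $s=1/(2\gamma\tau)$,*
$$
\frac{\operatorname{tr}\mathcal V_n(\hat\theta_\kappa)}{v_n}\longrightarrow
\begin{cases}\dfrac{\pi s(1-s)}{\sin\pi s},&0<s<2,\\[2mm] \infty,&s\ge2,\end{cases} \tag{6}
$$
*where the value at $s=1$ is 1.*

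**Remarks:**

1. The volatility comes from rare samples in which dimensions $u$ and $u+1$ nearly tie. In these samples the margin in favor of $u+1$ has density proportional to $e^{-x/(2\tau)}$. Weighting gains when the margin is positive and loses when it is negative, and (5) is the net effect.

2. When $\tau=1$, Eck's weights have $s=1/2$ and are the unique optimum. The conventional weights have $s=1$, where gain and loss cancel exactly. Eck and Cook (2017) preferred $\gamma=1$ because it makes $\sqrt n\,w_{u+1}$ vanish. That property is not needed for first-order validity, since $\hat\theta_{u+1}-\hat\theta_u=O_P(n^{-1/2})$. Theorem 2 gives a different reason for their choice.

3. In an orthogonal problem with $s<1$, (6) is also the limiting ratio of the excess mean squared errors over the oracle. In other problems the cross term can matter, and weighting multiplies it by $\rho_1=\pi s/\sin\pi s$.

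4. Weighting can be harmful. Eck's weights reduce volatility if $\tau>1/2$, increase it if $\tau<1/2$, and increase it by an unbounded factor if $\tau\le1/4$. None of these thresholds depends on $C$.

### 3.4 Volatility at a given worst-case risk

Theorem 2 holds the criterion fixed. A larger penalty also lowers volatility, but it raises the risk when a further direction is weakly material. We now account for this cost.

Let the data be $N(\theta,M)$, and let $\tilde\theta$ and $\hat M$ be the sample mean and covariance. Use FG optimization and suppose that the $\lambda_j$ are distinct. Define
$$
\Theta_{nj}=\big\{(\theta,M)+n^{-1/2}\Delta_0:\ \|\Delta_0\|\le\log n,\ \ y_i(\Delta_0)=0\text{ for }i\ne j\big\}.
$$
To first order, these are the nearby parameters at which only direction $j$ may join the envelope. Put
$$
\mathcal R_{nj}(\hat\theta)=\sup_{(\theta',M')\in\Theta_{nj}}n\,\mathbb E_{\theta',M'}\|\hat\theta-\theta'\|^2 .
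$$
Let $\hat\theta_{\gamma,a}$ be the weighted estimator with $w_k\propto\exp\{-\gamma(\mathcal I_k+ak)\}$.

**Theorem 3.** *In this setting the following hold.*

(a) *For $\gamma>1/4$, $a\in\mathbb R$ and $s=1/(2\gamma)$,*
$$
\mathcal R_{nj}(\hat\theta_{\gamma,a})-\mathcal R_{nj}(\hat\theta_{\hat u})\to h_j^2\Big(a-\frac1\gamma\Big),\qquad
\frac{\operatorname{tr}\mathcal V_n(\hat\theta_{\gamma,a})}{v_n}\to e^{-a/2}\,\frac{\pi s(1-s)}{\sin\pi s}.
$$

(b) *If any sequence of estimators satisfies $\mathcal R_{nj}(\hat\theta)\le\mathcal R_{nj}(\hat\theta_{\hat u})+o(1)$ for every $j$, then*
$$
\liminf_{n\to\infty}\ \operatorname{tr}\mathcal V_n(\hat\theta)/v_n\ge1/e .
$$
*The estimator $\hat\theta_{1/2,\,2}$ meets the constraints and attains the bound.*

Thus Eck's estimator $\hat\theta_{1,0}$ improves on selection in both volatility and worst-case risk. If the second gain is spent on a larger penalty, $\gamma=1$ reaches the ratio $(\pi/4)e^{-1/2}\approx0.48$. The optimum $1/e\approx0.37$ is reached by the weights $w_k\propto\exp(-\mathcal I_k/2-k)$.

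## 4 Bootstrapping the volatility

Stars denote quantities computed from a nonparametric bootstrap sample. Let $\mathcal V_n^*$ and $v_n^*$ be the conditional versions of $\mathcal V_n$ and $v_n$, measured from $\hat\theta_u^*$. We need the bootstrap form of (C3).

**(C5)** For almost every data sequence,
$$
\sqrt n(\tilde\theta^*-\theta,\hat M^*-M)=n^{-1/2}\sum_i\psi(\mathbf X_i^*)+\varepsilon_n^*,
$$
where $\varepsilon_n^*$ and $\tilde\theta^*$ conditionally satisfy the bounds in (C3).

This also holds for the smooth functions of means described above. Eck (2020) reports three bootstrap matrices, for the weighted, variable $u$ and fixed $u$ regimes. With $x^{\otimes2}=xx^T$, they are
$$
S_w=n\mathbb E^*(\hat\theta^*_\kappa-\hat\theta_\kappa)^{\otimes2},\qquad
S_{\rm var}=n\mathbb E^*(\hat\theta^*_{\hat u^*}-\hat\theta_{\hat u})^{\otimes2},\qquad
S_{\rm fix}=n\mathbb E^*(\hat\theta^*_{\hat u}-\hat\theta_{\hat u})^{\otimes2}.
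$$

**Theorem 4.** *Assume (C5) and the conditions of Theorem 1, and let $\kappa(x)=O(e^{-\gamma x})$.*

(a) *$v_n^*=n^{-C/(2\tau)+o_P(1)}$, but $v_n^*/v_n\to\infty$ in probability.*

(b) *If $\gamma>1/(4\tau)$, then $\mathcal V_n^*(\hat\theta_\kappa)=\rho_2(\kappa)\mathcal V_n^*(\hat\theta_{\hat u})+o_P(v_n^*)$.*

(c) *If $\gamma>1/(2\tau)$ and the problem is orthogonal, then*
$$
\frac{\operatorname{tr}(S_w-S_{\rm fix})}{\operatorname{tr}(S_{\rm var}-S_{\rm fix})}\overset{P}{\longrightarrow}\rho_2(\kappa).
$$

Eck expected his bootstrap to be conservative. Parts (a) and (b) confirm this for the volatility term and show that the overstatement cancels from the ratio.

## 5 Examples

### 5.1 Normal and elliptical means

Let $\tilde\theta$ and $\hat M$ be the sample mean and covariance of an elliptical law with a density and all moments. Put
$$
k_4=\frac{\mathbb E\|M^{-1/2}(\mathbf X_1-\theta)\|^4}{p(p+2)}\ge\frac p{p+2},
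$$
so that $k_4=1$ for normal data. By sign symmetry, the first $u$ coordinates of $\tilde\theta$, the $z_j$, the $m_j$ and $Z$ are asymptotically uncorrelated. The asymptotic variances of $z_j$ and $m_j$ are $\lambda_j$ and $k_4\lambda_j\Omega$. Hence $r_j$ has asymptotic variance $\lambda_j(1+k_4q_j)$.

We have $T_1\le\|y\|^2$, with equality when $W=0$ and $y\propto e_j$. Therefore
$$
\tau_{\rm FG}=\max_j\frac{1+k_4q_j}{1+q_j},\qquad \tau_{\rm 1D}=\max_j\,b_j^2(1+k_4q_j),
$$
where the second formula uses (3) and assumes that every $b_j\neq0$.

In particular $\tau_{\rm FG}>1/2$, so Eck's FG weights reduce volatility for every such law. For normal data $\tau_{\rm FG}=1$. The problem is then orthogonal, because $z_j-b_jr_j$ is asymptotically uncorrelated with $r_j$.

For normal data, $\sum_jh_j^2$ is the asymptotic gain of the FG oracle over $\tilde\theta$. With $C=1$ and distinct $\lambda_j$, selection gives back a fraction asymptotic to $\{2\log n/(\pi n)\}^{1/2}$ of this gain. Weighting gives back $\pi/4$ times as much.

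For normal data with $u=1$, the two oracles coincide and $\tau_{\rm 1D}=\max_j(1+q_j)^{-1}<1$. So 1D selection is less volatile than FG selection by a power of $n$. This agrees in direction with the simulations of Zhang and Mai (2018) and Eck (2020). However, Eck's 1D weights improve on 1D selection only if $\min_jq_j<1$.

### 5.2 The simulations of Eck (2020)

Eck's supplement reports bootstrap standard deviation ratios for sixteen simulated data sets. From them we can compute $(S_w-S_{\rm fix})_{11}/(S_{\rm var}-S_{\rm fix})_{11}$.

| Model and setting | $n=300$ | $n=500$ | $n=750$ | $n=1000$ |
|---|---|---|---|---|
| Logistic A | 0.88 | 0.81 | 0.85 | 0.77 |
| Logistic B | 0.84 | 0.79 | 0.89 | 0.81 |
| Poisson A | 0.91 | 0.78 | 0.83 | 0.78 |
| Poisson B | 0.90 | 0.74 | 0.67 | 0.84 |

The fixed $u$ standard deviation ratios in these runs range from 1.1 to 93, yet the entries all stay near their mean of 0.82. For comparison, (6) with $\gamma=1$ lies between 0.785 and 0.834 whenever $2/3\le\tau\le2$.

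The table is only an illustration. These runs use matrices specific to generalized linear models, and the selected dimension is often not $u$, so Theorem 4 does not apply to them directly.

## 6 Discussion

Weighting changes the volatility of dimension selection by an explicit factor. For a fixed criterion, the best kernel removes $1-\pi/4\approx21\%$ of it. In the normal model at equal local worst-case risk, the best estimator removes $1-1/e\approx63\%$.

The results are asymptotic with $p$ fixed, and convergence may be slow because the large parameter is $\log n$. Underselection does not contribute to Theorems 1, 2 and 4, although it matters in small samples. Theorem 3 covers it for one weak direction at a time. Outside the normal FG case, Theorem 2 suggests taking $\gamma=1/\hat\tau$. We have not analyzed the effect of estimating $\tau$.

## Supplementary Materials: proofs of technical results

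The letter $c$ denotes positive constants that may change from line to line.

### Proof of Lemma 1

Let $(\Gamma,\Gamma_0)$ be orthogonal. The identity $|\Gamma^T\hat N^{-1}\Gamma|=|\Gamma_0^T\hat N\Gamma_0|/|\hat N|$ and a Schur complement give
$$
D(\Gamma):=\mathcal J(\Gamma)-\mathcal J(I_p)=-\log|I-EE^T|+\log(1+\|f\|^2), \tag{7}
$$
where
$$
E=(\Gamma_0^T\hat M\Gamma_0)^{-1/2}\,\Gamma_0^T\hat M\Gamma\,(\Gamma^T\hat M\Gamma)^{-1/2},\qquad f=(\Gamma_0^T\hat M\Gamma_0)^{-1/2}\,\Gamma_0^T\tilde\theta .
$$
At $\Delta=0$, $D$ vanishes exactly on the reducing subspaces that contain $\theta$. Part (a) follows by compactness.

*Localization.* Let $k=u+l$ with $l\ge0$. The first $k$ coordinates give $D=O(\delta^2)$. By (7), the projection $\Pi$ onto a minimizer therefore satisfies
$$
\|\Pi M-M\Pi\|+\|(I-\Pi)\theta\|=O(\delta).
$$
Delete the blocks of $\Pi$ that join different eigenspaces of $M$, and round the eigenvalues to 0 or 1. The result is a projection $\Pi_0=\Pi+O(\delta)$ that commutes with $M$.

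By (C1), each eigenvalue of $\Omega$ is simple for $M$, and $\theta$ has a nonzero component on its eigenvector. Thus $\Pi_0$ fixes these eigenvectors, and $\Pi_0=\operatorname{diag}(I_u,P)$ with $P\in\mathcal P_l$.

*Expansion.* Fix any $P\in\mathcal P_l$. Rotate within the eigenspaces of $\Lambda$ so that $P$ projects onto a set $S$ of coordinates. A subspace within $O(\delta)$ of the range of $\operatorname{diag}(I_u,P)$ is the graph of a matrix $A=O(\delta)$. It has bases
$$
\Gamma=\binom IA+O(\delta^2),\qquad \Gamma_0=\binom{-A^T}I+O(\delta^2).
$$
For $j\notin S$, write row $j$ of $A$ as $(t_j^T,(a_{ji})_{i\in S})$ with $t_j\in\mathbb R^u$. Then (7) becomes
$$
\begin{aligned}
D={}&\sum_{j\notin S}\frac{\|\Omega^{-1/2}\{m_j-(\Omega-\lambda_jI)t_j\}\|^2+(z_j-\eta^Tt_j)^2}{\lambda_j}\\
&+\sum_{j\notin S,\ i\in S}\frac{\{Z_{ji}+(\lambda_j-\lambda_i)a_{ji}\}^2}{\lambda_i\lambda_j}+O(\delta^3).
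\end{aligned} \tag{8}
$$
Let $v$ be the vector inside the norm. The first numerator is $\|v\|^2+(r_j+x^Tv)^2$, where $x=\Omega^{1/2}(\Omega-\lambda_jI)^{-1}\eta$ and $\|x\|^2=q_j$. Its minimum is $b_jr_j^2=\lambda_jy_j^2$, and at the minimizer $z_j-\eta^Tt_j=h_jy_j$.

A term of the second sum can be made zero if $\lambda_i\ne\lambda_j$, and equals $W_{ji}^2$ otherwise. So the quadratic part of (8) has minimum $\|y\|^2-Q_P(\xi)$, attained at some $A=O(\delta)$ uniformly in $P$. Hence
$$
\min D=\|y\|^2-T_l(\xi)+O(\delta^3),
$$
and the $P$ belonging to a minimizer satisfies $Q_P\ge T_l-O(\delta^3)$.

The quadratic part is strongly convex in the $t_j$. They are therefore within $O(\delta^{3/2})$ of their optimal values, and
$$
\tilde\theta-\hat\theta_{u+l}=\Gamma_0\Gamma_0^T\tilde\theta=H(I-P)y+O(\delta^{3/2}).
$$
The case $l=0$ gives (b), and subtraction gives (c). ∎

### Proof of Lemma 2

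*Population steps.* Put $\beta_i=g_i^TN_{(i)}^{-1}g_i$, so that $\alpha_i\beta_i=e^{\phi_i}<1$ for $i\le u$. Stationarity reads
$$
M_{(i)}g_i/\alpha_i+N_{(i)}^{-1}g_i/\beta_i=2g_i .
$$
If the earlier directions lie in the envelope, the $e_j$ component of this equation is
$$
\{\lambda_j/\alpha_i+1/(\lambda_j\beta_i)-2\}\,e_j^Tg_i=0.
$$
The factor in braces is positive, so $g_i$ lies in the envelope too. We may thus use $g_1,\ldots,g_u$ as the first $u$ coordinate vectors.

Rewrite stationarity as
$$
N_{(i)}x_i=\alpha_i^2e^{-\phi_i}g_i,\qquad x_i=2\alpha_ig_i-M_{(i)}g_i. \tag{9}
$$
Let $B$ be the $u\times u$ matrix with rows $x_i^T$. It is upper triangular with diagonal $\alpha_i$, and $B+\Omega$ is lower triangular with diagonal $2\alpha_i$. By (9), $B(\Omega+\eta\eta^T)$ is lower triangular with diagonal $\alpha_i^2e^{-\phi_i}$. Therefore
$$
K_j=(B-\lambda_jI)(\Omega-\lambda_jI)+B\eta\eta^T
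$$
is lower triangular, and its diagonal entries are the positive denominators in (3).

*The first $u$ sample steps.* By (C2) and the implicit function theorem, $\hat g_i=g_i+O(\delta)$ up to sign for $i\le u$. This gives (a).

The complement of these directions has an orthonormal basis $\hat e_j=(-t_j,e_j)+O(\delta^2)$ with $t_j=O(\delta)$. Put $a_j=m_j-(\Omega-\lambda_jI)t_j$. Up to $O(\delta^2)$,
$$
(\hat e_j^T\hat M\hat g_i)_{i\le u}=a_j,\qquad \hat e_j^T\tilde\theta=z_j-\eta^Tt_j,\qquad \hat e_j^T\hat M\hat e_{j'}=(\Lambda+Z)_{jj'} .
$$
The sample version of (9) gives $\hat e_j^T\hat N\hat x_i=0$. The component of $\hat x_i$ along $\hat e_{j'}$ is $-\hat e_{j'}^T\hat M\hat g_i$, so
$$
B\{a_j+(z_j-\eta^Tt_j)\eta\}-\lambda_ja_j=O(\delta^2).
$$
Substituting $t_j=(\Omega-\lambda_jI)^{-1}m_j+t'$ yields $K_jt'=B\eta\,r_j+O(\delta^2)$. By the matrix determinant lemma,
$$
1-\eta^TK_j^{-1}B\eta=\frac{\det(K_j-B\eta\eta^T)}{\det K_j}=b_j .
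$$
Hence $z_j-\eta^Tt_j=b_jr_j+O(\delta^2)$, which proves (b).

*Later steps.* These act on the compressed pair $(Hy,\Lambda+Z)+O(\delta^2)$. Apply Lemma 1 to this pair, with population value $(0,\Lambda)$ and envelope dimension zero. Step $u+1$ is its FG problem of dimension one, which gives (c) for $l=1$.

For larger $l$, the factors $\hat g_i^T\hat N_{(i)}^{-1}\hat g_i=|\hat N_{(i+1)}|/|\hat N_{(i)}|$ telescope. Hadamard's inequality then shows that $\sum_{u<i\le u+l}\hat\phi_i$ is at least the FG minimum of dimension $l$ for the compressed pair. This is the stated bound on $J_u-J_{u+l}$. Finally, the subspaces are nested, so $\|\hat\theta_{u+l}-\hat\theta_u\|\le\|\tilde\theta-\hat\theta_u\|$. ∎

### Two auxiliary lemmas

Let $\mathbb S=\{x:x^TV^{-1}x=1\}$ and $\tau_l=\max_{\mathbb S}T_l$. A subscript $y$ denotes the $y$ component.

**Lemma 3.** *If $\omega\in\mathbb S$, $P\in\mathcal P_1$ and $Q_P(\omega)=\tau$, then $P\omega_y=\tau(V^{-1}\omega)_y\neq0$. Moreover, $\tau_l<l\tau$ for $l\ge2$.*

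*Proof.* The point $\omega$ maximizes the quadratic form $Q_P$ on $\mathbb S$, so $\nabla Q_P(\omega)=2\tau V^{-1}\omega$. Take the $y$ component, and note that $\|P\omega_y\|^2\ge\tau$.

Now let $P\in\mathcal P_l$, and let $W$ be the matrix component of some $\omega\in\mathbb S$. Diagonalizing $PWP$ within the eigenspaces of $\Lambda$ gives $P=\sum_iP_i$ with $P_i\in\mathcal P_1$ and $P_iWP_{i'}=0$ for $i\neq i'$. Then
$$
Q_P(\omega)=\sum_iQ_{P_i}(\omega)\le l\tau.
$$
Equality would make the mutually orthogonal vectors $P_i\omega_y$ equal and nonzero, which is impossible. Compactness finishes the proof. ∎

The next lemma is a standard application of Cramér's tilting. We use the following Berry–Esseen bound (Bentkus, 2003). For independent copies $\chi_i$ of a centered vector with identity covariance, the law of $n^{-1/2}\sum\chi_i$ differs from the standard normal law on any convex set by at most $c\,\mathbb E\|\chi_1\|^3/\sqrt n$, where $c$ depends only on the dimension.

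**Lemma 4.** *For each $n$, let $\chi_{n1},\ldots,\chi_{nn}$ be independent, identically distributed and centered, with norms $O(n^{1/20})$ and covariance $I+O(n^{-1/4})$. Put $S_n=n^{-1/2}\sum_i\chi_{ni}$. Uniformly over cubes $\mathcal Q$ of side $(\log n)^{-2}$ whose centers have norm at most $\log n$,*
$$
\mathbb P(S_n\in\mathcal Q)=\{1+o(1)\}\,\mathbb P\{N(0,I)\in\mathcal Q\}.
$$
*The event $\|S_n\|>\frac12\log n$ is negligible.*

*Proof.* Let $x$ be the center of the cube, and tilt each summand by $\exp(x^T\chi_{ni}/\sqrt n)$. Taylor expansion gives $\log\mathbb Ee^{x^TS_n}=\|x\|^2/2+o(1)$. Under the tilted law, $S_n$ has mean $x+O(n^{-1/5})$ and covariance $I+O(n^{-1/5})$.

The Berry–Esseen error is polynomially small. The tilted probability of $\mathcal Q$ is therefore asymptotic to its volume times the standard normal density at zero. On $\mathcal Q$, the density of the original law relative to the tilted law is $e^{-\|x\|^2/2+o(1)}$. This proves the first claim. The second follows from Bernstein's inequality. ∎

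### Proof of Theorem 1

For use in Theorem 4, we allow a bounded nonrandom shift $\mu_n$ in the expansion of $\sqrt n\Delta$. We also allow the center $\theta$ in $\mathcal C_n$ to move by a nonrandom $O(n^{-1/2})$. Only the exact constant in (a) uses $\mu_n=0$.

*Step 1: reduction to a normal vector.* Since $\|\hat\theta_k\|\le\|\tilde\theta\|$, (C3) and the Cauchy–Schwarz inequality allow us to discard negligible events. Truncate $\psi$ at norm $n^{1/20}$, recenter it, and standardize it on the range of its covariance. Lemma 4 then applies.

Take a grid of the cubes in that lemma. Reweight each cube to have its normal probability, and draw a normal vector conditioned to lie in the cube containing $S_n$. This changes the measure by a uniform factor $1+o(1)$. The change is harmless, because the integrands in (1) will be seen to have expected norm $O(v_n)$.

We may thus assume that, outside a negligible event,
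$$
\sqrt n\Delta=\mu_n+G+O(\log^{-2}n),\qquad \|G\|=O(\log n),\qquad G\sim N(0,\operatorname{var}\psi).
$$
Write $\xi(\mu_n+G)=R\omega$ with $R>0$ and $\omega\in\mathbb S$, and put $X=R^2T_1(\omega)-L$. Lemmas 1 and 2 give, uniformly,
$$
\begin{gathered}
\mathcal I_u-\mathcal I_{u+1}=X+o(1),\qquad \mathcal I_u-\mathcal I_{u+l}\le\tau_lR^2-lL+o(1),\\
\sqrt n\|\hat\theta_{u+l}-\hat\theta_u\|\le c(R+1),\qquad \mathcal I_k-\mathcal I_u\ge cn\quad(k<u).
\end{gathered} \tag{10}
$$

*Step 2: only near ties of $u$ and $u+1$ matter.* Define
$$
\mathcal N=\{\omega\in\mathbb S:T_1(\omega)>\tau-L^{-1/4}\},\qquad \pi_n=\mathbb P(X>0,\ \omega\in\mathcal N).
$$
Let $\omega_0$ attain $\tau$. For a large constant $c$, the event defining $\pi_n$ contains the unit ball centered at $(\sqrt{L/\tau}+c)\omega_0$. Also $\mathbb P(R>r)\le c\exp(-r^2/2+cr)$. Hence
$$
\pi_n=\exp\{-L/(2\tau)+O(\sqrt L)\}. \tag{11}
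$$
Let $\beta>0$, $L'\asymp L$, and let $t$ range over a compact subset of $(0,\infty)$. Integration by parts with the same tail bound gives
$$
\mathbb E\min\{1,e^{\beta(tR^2-L')}\}\le\exp\big[-L'\min\{\beta,1/(2t)\}+O(\sqrt L)\big]. \tag{12}
$$

Take $i=2$ for $\mathcal V_n$ and $i=1$ for $\mathcal C_n$, and put $\beta=i\gamma>1/(2\tau)$. Then
$$
w_k^i\le c\min\{1,e^{\beta(\mathcal I_u-\mathcal I_k)}\}.
$$
The selection weights satisfy this bound too, however ties are broken. We apply (12) three times.

- For $w_{u+l}$ with $l\ge2$, take $t=\tau_l$ and $L'=lL$, and use $\tau_l<l\tau$.
- For $w_{u+1}$ on $\{\omega\notin\mathcal N\}$, take $t=\tau-L^{-1/4}$ and $L'=L$.
- For $w_{u+1}$ on $\{X<-L/2\}$, use $e^{\beta X}\le e^{-\beta L/2}\min\{1,e^{\beta(\tau R^2-L/2)}\}$.

In each case the expectation of $w_k^i$ is $O(\pi_ne^{-cL^{3/4}})$, while the other factors in (1) are $O(\log^2n)$. The weights with $k<u$ are $O(e^{-cn})$. So we need to keep only the term $w_{u+1}(\hat\theta_{u+1}-\hat\theta_u)$ on the event $\{\omega\in\mathcal N,\ X\ge-L/2\}$.

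*Step 3: the law of the margin.* Let $\nu$ be the dimension of $\xi$. In polar coordinates, the density of $(X,\omega)$ on this event is proportional to
$$
T_1(\omega)^{-\nu/2}(L+x)^{\nu/2-1}\exp\Big\{-\frac{L+x}{2T_1(\omega)}+c_n(\omega)\sqrt{L+x}\Big\}.
$$
Here $c_n(\omega)$ comes from the shift and is uniformly bounded. Comparing this expression with its value at $x=0$ shows that
$$
\mathbb P(X\in dx,\ \omega\in d\omega)=\frac{\pi_n\{1+o(1)\}}{2\tau}\exp\Big\{-\frac x{2\tau}+O(|x|L^{-1/4})\Big\}\,dx\,\sigma_n(d\omega) \tag{13}
$$
for a probability measure $\sigma_n$ on $\mathcal N$.

*Step 4: passage to the limit.* Fix a continuity point $x$ of $F_\kappa$ and let $X=x$. Uniformly in $\omega\in\mathcal N$, we have $R^2\sim L/\tau$. By (10) and Lemma 3, $\mathcal I_k-\mathcal I_u\to\infty$ for $k\notin\{u,u+1\}$. Hence $w_{u+1}\to F_\kappa(x)$.

The projection $P$ in Lemma 1(c) satisfies $Q_P(\omega)\to\tau$. Lemma 3 and compactness therefore give
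$$
\sqrt n(\hat\theta_{u+1}-\hat\theta_u)=\sqrt L\,\{\mathbf d(\omega)+o(1)\},\qquad \mathbf d(\omega)=\sqrt\tau\,H(V^{-1}\omega)_y, \tag{14}
$$
and $\|\mathbf d\|$ is bounded away from zero on $\mathcal N$ for large $n$.

Write $\zeta(G)=\Xi\,\xi(G)+\zeta'$, with $\zeta'$ independent of $\xi(G)$. Then
$$
\sqrt n(\hat\theta_u-\theta)=R\,\Xi\omega+\zeta'+O(1).
$$
After division by $L$, the remaining integrands are bounded by $c(1+|x|)(1+\|\zeta'\|)\min(1,e^{\beta x})$. Since $\beta>1/(2\tau)$, dominated convergence applies in (13) and yields
$$
\begin{aligned}
\mathcal V_n(\hat\theta_\kappa)&=L\pi_n\Big\{\rho_2(\kappa)\int\mathbf d\,\mathbf d^T\,d\sigma_n+o(1)\Big\},\\
\mathcal C_n(\hat\theta_\kappa)&=L\pi_n\Big\{\rho_1(\kappa)\,\tau^{-1/2}\int\mathbf d\,(\Xi\omega)^T\,d\sigma_n+o(1)\Big\}.
\end{aligned} \tag{15}
$$
For selection $\rho_1=\rho_2=1$, so $v_n\asymp L\pi_n$. In an orthogonal problem $\Xi=0$. Together with (11), this proves (b), (c) and the rate in (a).

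*Step 5: the constant.* Step 2 also gives $\pi_n\sim\mathbb P(X>0)$. Suppose the $\lambda_j$ are distinct and $\mu_n=0$. Then $\{X>0\}$ is the union of the events $\{y_j(G)^2>L\}$. Their pairwise intersections lie in $\{\tau_2R^2>2L\}$ and so have probability $o(\pi_n)$.

For $\omega\in\mathcal N$ whose $j$th coordinate is largest in absolute value, $\|\mathbf d\|^2=h_j^2+o(1)$. The constant now follows from (15) and
$$
\mathbb P\{y_j(G)^2>L\}\sim\{2V_{jj}/(\pi L)\}^{1/2}e^{-L/(2V_{jj})}. \qquad∎
$$

### Proof of Theorem 2

Let $\kappa$ be any kernel, and restrict the expectation to $\{|X|\le A,\ \omega\in\mathcal N\}$ for a constant $A$. On this event the dimensions $k<u$ have weights $O(1/n)$ and scaled increments $O(\sqrt n)$. The dimensions $k\ge u+2$ have weights $o(1)$ and scaled increments $O(\sqrt L)$. Using (13) and (14), and then letting $A\to\infty$, gives
$$
\liminf\operatorname{tr}\mathcal V_n(\hat\theta_\kappa)/v_n\ge\rho_2(\kappa).
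$$

Now pair $x$ with $-x$ in (5), and put $v=x/(2\tau)$. By the Cauchy–Schwarz inequality,
$$
\rho_2(\kappa)=\int_0^\infty\frac{e^{-v}+\kappa(2\tau v)^2e^{v}}{\{1+\kappa(2\tau v)\}^2}\,dv\ \ge\ \int_0^\infty\frac{dv}{e^v+e^{-v}}=\frac\pi4 .
$$
Equality requires $\kappa(2\tau v)=e^{-2v}$ almost everywhere, and hence everywhere by monotonicity. Theorem 1(b) shows that this kernel attains the bound.

For $\kappa(x)=e^{-\gamma x}$, the substitution $t=e^{\gamma x}$ gives the beta integrals
$$
\rho_i=s\int_0^\infty\frac{t^{\,i-1-s}}{(1+t)^i}\,dt .
$$
They are finite exactly when $s<i$. Their values are $\rho_1=\pi s/\sin\pi s$ and $\rho_2=\pi s(1-s)/\sin\pi s$. ∎

### Proof of Theorem 3

The second limit in (a) follows from Theorems 1 and 2 with $L+a$ in place of $L$. Write $t=\sqrt L$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*Step 1: reduction to one normal mean.* Take a parameter $(\theta',M')\in\Theta_{nj}$ and put $\mu=y_j(\Delta_0)$. Apply the Berry–Esseen bound to a grid of cubes of side $n^{-c}$, with $c$ small. This gives a coupling
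$$
\sqrt n\Delta=\Delta_0+G+O(n^{-c})
$$
outside an event of probability $O(n^{-c})$, uniformly over $\Theta_{nj}$. The scaled losses of our estimators are $O(\log^2n)$ outside a negligible event. So events of probability $O(n^{-c})$ contribute $o(1)$ to their risks.

Write $y=y(\Delta_0+G)$. We may assume that $y_i^2\le L/2$ for all $i\ne j$. By Lemma 1, all weights other than $w_u$ and $w_{u+1}$ are then polynomially small, and exponentially small for $k<u$. Either $y_j^2\le2L/3$ and $w_{u+1}$ is polynomially small too, or the projection in Lemma 1(c) is $e_je_j^T$. Hence
$$
\sqrt n(\hat\theta_{\gamma,a}-\theta')=\zeta(G)+h_j\{F(y_j^2-L)y_j-\mu\}e_j+O(n^{-c}),
$$
where $F(x)=\{1+e^{-\gamma(x-a)}\}^{-1}$. The same holds for selection with $F=1_{(0,\infty)}$, after discarding the event $|y_j^2-L|\le n^{-c}$.

Since $\zeta(G)$ is centered and independent of $y$, the risk is, uniformly,
$$
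v_0+h_j^2\,\mathsf r_F(\mu)+o(1), \tag{16}
$$
where $v_0=\mathbb E\|\zeta(G)\|^2$ and $\mathsf r_F(\mu)=\mathbb E\{F(Y^2-L)Y-\mu\}^2$ with $Y\sim N(\mu,1)$. The mean $\mu$ ranges over a symmetric interval whose length is of order $\log n$. By symmetry we take $\mu\ge0$.

*Step 2: worst-case risks.* Let $\mathsf r_b$ be the risk function for $F=1_{(b,\infty)}$. Uniformly in $\mu\geq0$,
$$
\mathsf r_0(\mu)=\mu^2\Phi(t-\mu)+\int_{t-\mu}^\infty v^2\varphi(v)\,dv+o(1).
$$
Let $m(t)$ be the maximum of the first term. By log-concavity it is attained at a unique point $\mu_t$. Taking $\mu=t-\sqrt t$ shows that $m(t)\ge\{1-o(1)\}t^2$.

Consequently, any $\mu$ at which the first term is within 2 of $m(t)$ satisfies $t-\mu\to\infty$ and $\mu\sim t$. It follows that $\sup\mathsf r_0=m(t)+o(1)$. Differentiation gives
$$
\mu_t\varphi(t-\mu_t)=2\Phi(t-\mu_t)\to2,\qquad m'(t)=\mu_t^2\varphi(t-\mu_t)\sim2t. \tag{17}
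$$
Therefore $\sup\mathsf r_b=m(t)+b+o(1)$ for each fixed $b$.

For $F$ either logistic or a step function, we claim that uniformly in $\mu$
$$
\mathsf r_F(\mu)-\mathsf r_0(\mu)=\tfrac t2\,\varphi(t-\mu)\{\iota(F)+o(1)\}+o(1), \tag{18}
$$
where $\iota(F)=\int[\{1-F(x)\}^2-1_{x<0}]\,dx$.

Indeed, at $Y=v$ and $x=v^2-L$, the two losses differ by $O(e^{-c|x|}\log^2n)$. We may therefore restrict to $|x|\le\sqrt t$ and $v>0$. If $|t-\mu|>t^{1/4}$, both sides of (18) are $o(1)$. Otherwise $\mu\sim v\sim t$, $\varphi(v-\mu)\sim\varphi(t-\mu)$ and $dv=dx/(2v)$, which proves the claim.

For the step at $b$ we have $\iota=b$, and for the logistic function $\iota=a-1/\gamma$. By (18), for each $\epsilon>0$, $\mathsf r_F$ lies between $\mathsf r_{\iota-\epsilon}-o(1)$ and $\mathsf r_{\iota+\epsilon}+o(1)$. Thus $\sup\mathsf r_F=m(t)+\iota+o(1)$, and (16) proves (a).

*Step 3: the lower bound.* Fix $j$. Take $\mu=\mu_t$ and $\Delta_0=\mu\,\mathbb E\{y_j(G)G\}$. Then $y(\Delta_0)=\mu e_j$, so this defines a parameter $(\theta',M')\in\Theta_{nj}$.

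Put $Y_i=y_i(\sqrt n\Delta)$ and
$$
\mathcal B=\big\{\sqrt n\,\delta\le\log n,\ \ Y_j>\max_{i\ne j}|Y_i|\big\},
$$
where an empty maximum is zero. This event has probability $1-O(n^{-c})$ under $(\theta',M')$.

The covariance of $G$ is the inverse Fisher information. Expanding the normal log likelihood about $(\tilde\theta,\hat M)$ therefore shows that, on $\mathcal B$, the likelihood ratio $\ell$ of $(\theta',M')$ to $(\theta,M)$ satisfies
$$
\log\ell=\mu Y_j-\mu^2/2+O(n^{-1/2}\log^3n).
$$

For vectors $x,x'$ and $\varpi>0$,
$$
\varpi\|x\|^2+\ell\|x+x'\|^2\ge\frac{\varpi\ell}{\varpi+\ell}\|x'\|^2 .
$$
Apply this with $x=\sqrt n(\hat\theta-\hat\theta_u)$, $x'=\sqrt n(\hat\theta_u-\theta')$ and $\varpi=\exp(\mu t+1-\mu^2/2)$. Integrate over $\mathcal B$ under $(\theta,M)$.

Under $(\theta',M')$, the coupling of Step 1 gives $x'=\zeta(G)-h_j\mu e_j+O(n^{-c})$. We obtain
$$
\varpi\,\mathbb E(\|x\|^2;\mathcal B)+\mathcal R_{nj}(\hat\theta)\ge(v_0+h_j^2\mu^2)\,\mathbb E\frac1{1+e^{\mu(Y-t)-1}}+o(1), \tag{19}
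$$
where $Y\sim N(\mu,1)$.

Let $U$ be standard logistic. Since $(t-\mu)/\mu\to0$, dominated convergence shows that the last expectation is
$$
\mathbb E\,\Phi\{t-\mu+(1+U)/\mu\}=\Phi(t-\mu)+\{1+o(1)\}\,\varphi(t-\mu)/\mu .
$$
By (17), the right side of (19) equals $v_0+h_j^2\{m(t)+2\}+o(1)$. By hypothesis, $\mathcal R_{nj}(\hat\theta)\le v_0+h_j^2m(t)+o(1)$. Also $\varpi=e\,\varphi(t-\mu)/\varphi(t)\sim2e/\{t\varphi(t)\}$. Hence
$$
\mathbb E(\|x\|^2;\mathcal B)\ge\{e^{-1}-o(1)\}\,h_j^2\,t\varphi(t).
$$
The same bound holds with the signs of $\mu$ and $Y_j$ reversed. The resulting $2d$ events are disjoint, and $v_n\sim2t\varphi(t)\sum_jh_j^2$ by Theorem 1(a). Summing proves (b). ∎

### Proof of Theorem 4

Almost surely, $\max_{i\le n}\|\psi(\mathbf X_i)\|=O(n^{1/20})$, and the empirical covariance of $\psi$ is within $O(n^{-1/4})$ of its limit. So Lemma 4 applies conditionally to the centered resampled summands.

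By (C5), the proof of Theorem 1 then applies with $\mu_n=n^{-1/2}\sum_i\psi(\mathbf X_i)$ and with $\mathcal C_n$ centered at $\hat\theta_u$, along any subsequence on which $\mu_n$ is bounded. Since $\mu_n=O_P(1)$, (11) and (15) hold in probability. This gives (b) and the rate in (a).

For (c), Lemmas 1 and 2 applied to the original sample give $\mathbb P(\hat u=u)\to1$ and
$$
\sqrt n(\hat\theta_\kappa-\hat\theta_u)=O_P(e^{-\gamma L})=o_P(v_n^*/\log n).
$$
Also $\mathbb E^*\sqrt n\|\hat\theta_\kappa^*-\hat\theta_u\|=O_P(\log n)$. We may therefore center all three matrices at $\hat\theta_u$, at a cost of $o_P(v_n^*)$. The cross terms are $o_P(v_n^*)$ by (15) with $\Xi=0$, so (c) follows from (b).

It remains to prove the divergence in (a). Put $x_n=\xi(\mu_n)$, which converges in law to $N(0,V)$. Let $R\omega\sim N(0,V)$ be independent of the data. By (15) and the evenness of $T_1$, the ratio $v_n^*/v_n$ is, with probability tending to one, at least a constant times
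$$
\frac{\mathbb P\{T_1(R\omega+x_n)>L\}}{\mathbb P\{T_1(R\omega)>L\}}
=e^{-x_n^TV^{-1}x_n/2}\ \mathbb E\big\{\cosh(R\,x_n^TV^{-1}\omega)\ \big|\ T_1(R\omega)>L\big\},
$$
with $x_n$ held fixed. On the conditioning event, $R\ge\sqrt{L/\tau}$.

Uniformly in $\omega\in\mathbb S$, the variable $x_n^TV^{-1}\omega$ is asymptotically standard normal. Fix $\epsilon>0$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\epsilon-o(1)$, half or more of the conditional law of $\omega$ satisfies $|x_n^TV^{-1}\omega|\ge\epsilon$. The conditional expectation is then at least $\frac12\cosh(\epsilon\sqrt{L/\tau})$, which diverges. Since $x_n=O_P(1)$ and $\epsilon$ is arbitrary, the claim follows. ∎

## References

Alvarado, A., Brännström, F., Agrell, E. and Koch, T. (2014). High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. *IEEE Trans. Inform. Theory* 60. arXiv:1212.6526.

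Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Buckland, S. T., Burnham, K. P. and Augustin, N. H. (1997). Model selection: an integral part of inference. *Biometrics* 53, 603–618.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* 20, 927–1010.

Cook, R. D. and Zhang, X. (2015). Foundations for envelope models and methods. *J. Amer. Statist. Assoc.* 110, 599–611.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *J. Comput. Graph. Statist.* 25. arXiv:1403.4138.

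Eck, D. J. (2020). General model-free weighted envelope estimation. arXiv:2002.01003.

Eck, D. J. and Cook, R. D. (2017). Weighted envelope estimation to handle variability in model selection. *Biometrika* 104. arXiv:1701.00856.

Guo, Y., Weng, H. and Maleki, A. (2022). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *J. Econometrics* 229, 246–262.

Xu, W. and Zhang, X. (2022). From model selection to model averaging: a comparison for nested linear models. arXiv:2202.11978.

Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electron. J. Stat.* 12. arXiv:1709.03945.
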